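# Weighted LCPs for copositive transformations on Euclidean Jordan algebras: beyond the interiority condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a copositive linear transformation on a Euclidean Jordan algebra, and let $S$ be the solution set of LCP$(M,0)$. Gowda proved that the weighted problem wLCP$(M,w,q)$ has a nonempty compact solution set whenever $w\ge0$ and $q$ is interior to the dual cone $S^*$. We obtain this conclusion under a strictly weaker hypothesis, in which the weight can compensate for the failure of interiority through an inequality of Hall type. On $\mathbb R^n$, for every copositive $M$, every $q$ and every $w\ge0$, we derive a necessary and sufficient condition for the conclusion to persist when a psd-plus matrix is added to $M$ and a nonnegative vector to $q$. Gowda's condition is the case $w=0$. On an arbitrary algebra, when $q\ge0$ and $w>0$, the non-strict form of the inequality is necessary for such persistence.

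**Keywords** Weighted LCP · Interior point system · Euclidean Jordan algebra · Copositive transformation · Matrix scaling · Degree

**Mathematics Subject Classification** 90C33 · 17C20

## 1 Introduction

Weighted complementarity problems were introduced by Potra [14] and studied on Euclidean Jordan algebras by Chi, Gowda and Tao [3]. Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be such an algebra, with unit $e$ and symmetric cone $V_+$. Write $x\ge0$ for $x\in V_+$ and $x>0$ for $x\in\operatorname{int}V_+$. For a linear transformation $M$ on $V$, a weight $w\ge0$ and $q\in V$, the problem wLCP$(M,w,q)$ asks for $(x,y)$ with

$$x\ge0,\quad y\ge0,\quad x\circ y=w,\quad y=Mx+q. \tag{1}$$

For $w=0$ this is the linear complementarity problem LCP$(M,q)$. For $w>0$ it is the interior point system IPS$(M,w,q)$.

Throughout the paper $M$ is *copositive*, that is, $\langle x,Mx\rangle\ge0$ for all $x\ge0$. We put

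$$S:=\{x\ge0: Mx\ge0,\ \langle x,Mx\rangle=0\},\qquad S_q:=\{x\in S: x\ne0,\ \langle q,x\rangle=0\}.$$

Our starting point is the following theorem of Gowda.

**Theorem 1** ([8], Theorem 2) *Let $M$ be copositive and let $q\in\operatorname{int}S^*$, that is, $\langle q,x\rangle>0$ for all nonzero $x\in S$. Then (1) has a nonempty compact solution set for every $w\ge0$.*

For $V=\mathbb R^n$ and $w=0$, it is classical that $q\in S^*$ suffices for solvability ([4], Theorem 3.8.6). This is false for positive weights. Yet the boundary of $S^*$ contains important instances. If $S\neq\{0\}$, it contains $q=0$. In that case (1), on $\mathbb R^n$ with $w>0$, asks for a positive diagonal matrix $D$ such that $DMD$ has row sums $w$.

Marshall and Olkin [13] solved this scaling problem for symmetric strictly copositive matrices, and Brualdi [2] characterized the attainable $w$ for symmetric nonnegative matrices. Related scaling theorems for positive maps are due to Gurvits [10], Franks [7] and, on symmetric cones, Aubrun and Müller-Hermes [1]; see [11] for a survey. The criteria in [2,7,10] compare supports or ranks, as in Hall's marriage theorem, and they concern maps that preserve the cone.

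We show that a criterion of this kind exists for copositive transformations, which need not be self-adjoint or preserve the cone. Let $[x]$ be the support idempotent of $x\geq 0$, and let $L_a$ denote multiplication by $a$. For $x\in S$ define

$$\rho_w(x):=\int_0^\infty\big\langle M^Tx,\ \exp(-sL_{Mx})\,w\big\rangle\,ds .$$

The inequality of interest is

$$\langle w,[x]\rangle<\rho_w(x). \tag{2}$$

For self-adjoint $M$ it reads $\langle w,[x]\rangle<\langle w,[Mx]\rangle$: the support of $x$ carries less weight than that of $Mx$. Our results are as follows.

- Theorem 2 extends Theorem 1 on every Euclidean Jordan algebra. It allows $q\notin\operatorname{int}S^*$, provided that (2), or a stated variant of it, holds in certain critical directions.
- Theorem 3 gives an exact criterion on $\mathbb R^n$. The solution set of (1) stays nonempty and compact under all psd-plus additions to $M$ and nonnegative additions to $q$ if and only if $q\in S^*$ and (2) holds on $S_q$.
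- Theorem 4 shows, on every algebra and for $q\ge0$ and $w>0$, that the non-strict form of (2) on $S_q$ is necessary for the same property.

On a general algebra, $q\in S^*$ and (2) alone do not imply solvability; see Examples 2 and 3.

The degree-theoretic framework and the normalization argument come from [3,8]. Pairing the equation with a limiting direction is familiar from the analysis of Lemke's method [4]. What we add is an estimate of the part of order $1/\|x\|$ of a large solution $x$. It rests on the classical integral formula for the Lyapunov equation.

Section 2 contains the preliminaries. Section 3 proves the existence theorem and its corollaries, and Section 4 gives the converse results and the examples.

## 2 Preliminaries

Each $L_a$ is self-adjoint. If $x=\sum_i\lambda_ie_i\ge0$ is a spectral decomposition, then $[x]:=\sum_{\lambda_i>0}e_i$. For an idempotent $c$, let $V(c,\gamma):=\{x:c\circ x=\gamma x\}$. We call $c$ *central* if $V(c,\frac12)=\{0\}$; then $V(c,1)$ is an ideal. In $\mathbb R^n$ every idempotent is central.

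We use the following known facts. Item (i) is from [3]; for the others see [6,9].

**Proposition 1**

(i) *For $w\ge0$, the equation $x+y-\sqrt{x^2+y^2+2w}=0$ holds if and only if $x\ge0$, $y\ge0$ and $x\circ y=w$. If $w>0$, these conditions force $x>0$ and $y>0$.*

(ii) *If $x,y\ge0$ and $\langle x,y\rangle=0$, then $x\circ y=0$, $L_xL_y=L_yL_x$ and $y\in V([x],0)$.*

(iii) *For an idempotent $c$, the spaces $V(c,1)$ and $V(c,0)$ are subalgebras with $V(c,1)\circ V(c,0)=\{0\}$. The orthogonal projection onto $V(c,0)$ is $(I-L_c)(I-2L_c)$.*

(iv) *A Jordan frame $\{e_i\}$ gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$. For $x=\sum_i\lambda_ie_i$, the map $L_x$ acts on $V_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$. In particular, for $x\ge0$ the map $L_x$ is positive semidefinite, has kernel $V([x],0)$, and is invertible on $V([x],1)$.*

(v) *$\exp(L_a)V_+=V_+$ for every $a\in V$.*

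For $R>0$ and $a,w\in V$, set

$$Z_R(a,w):=\int_0^R\exp(-sL_a)\,w\,ds .$$

This is continuous in $(a,w)$. For $t>0$ we have $v\circ y=tL_{y/t}v$, and integration gives $Z_R(y/t,v\circ y)=tv-t\exp(-RL_{y/t})v$. Hence, by (v),

$$v\ \ge\ t^{-1}Z_R(y/t,\ v\circ y)\qquad(v\ge0,\ y\in V,\ t>0). \tag{3}$$

### 2.1 Copositive transformations and critical directions

When an element $\bar x\in S$ is under discussion, we write

$$a:=M\bar x,\qquad b:=M^T\bar x,\qquad g:=a+b,\qquad c:=[\bar x].$$

Since $\bar x$ minimizes $\langle x,Mx\rangle$ over $V_+$, we have $g\ge0$. Both $a$ and $g$ are nonnegative and orthogonal to $\bar x$, so $a,g,b\in V(c,0)$.

**Proposition 2** *Let $\bar x\in S$ and $w\ge0$. Then $\rho_w(\bar x)$ exists in $(-\infty,\infty]$, and*

$$\lim_{R\to\infty}\langle g,Z_R(a,w)\rangle=\rho_w(\bar x)+\langle w,[a]\rangle. \tag{4}$$

*Moreover:*

(a) *If $M$ is self-adjoint, then $\rho_w(\bar x)=\langle w,[a]\rangle$.*

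(b) *On $\mathbb R^n$, $\rho_w(\bar x)=\infty$ if $a_j=0<w_jb_j$ for some $j$. Otherwise $\rho_w(\bar x)=\sum_{a_j>0}w_jb_j/a_j$.*

(c) *Let $w>0$. If $\langle b,e-[a]\rangle>0$, then $\rho_w(\bar x)=\infty$. Otherwise $b=a\circ A$ for some $A\in V([a],1)$, and $\rho_w(\bar x)=\langle A,w\rangle$.*

*Proof.* Let $a=\sum_ia_ie_i$ be a spectral decomposition. Then

$$\langle a,\exp(-sL_a)w\rangle=\sum_ia_i\exp(-sa_i)\langle e_i,w\rangle,$$

whose integral over $[0,\infty)$ is $\langle w,[a]\rangle$. Also $\langle g,\exp(-sL_a)w\rangle\ge0$ by Proposition 1(v). As $b=g-a$, this proves the existence of $\rho_w(\bar x)$, formula (4) and (a). Item (b) follows by integrating coordinatewise, noting that $b_j=g_j\geq0$ when $a_j=0$.

For (c), choose $\varepsilon>0$ with $w\ge\varepsilon e$. Then $\exp(-sL_a)w\ge\varepsilon\exp(-sL_a)e\ge\varepsilon(e-[a])$. So the limit (4) is infinite if the nonnegative number $\langle g,e-[a]\rangle=\langle b,e-[a]\rangle$ is positive. If this number is zero, then $g$, and hence $b$, lies in $V([a],1)$, where $L_a$ is positive definite. Thus $b=L_aA$ with $A=\int_0^\infty\exp(-sL_a)b\,ds\in V([a],1)$. □

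We call a unit vector $\bar x$ a *critical direction* of $(M,q)$ if there are $x_k\ge0$ and real numbers $\tau_k\ge0$ such that

$$y_k:=Mx_k+q+\tau_ke\ge0,\quad \sup_k\langle x_k,y_k\rangle<\infty,\quad t_k:=\|x_k\|\to\infty,\quad x_k/t_k\to\bar x. \tag{5}$$

**Proposition 3** *If (5) holds, then $\bar x\in S$, $\langle q,\bar x\rangle\le0$ and $y_k/t_k\to M\bar x$. If also $\langle q,\bar x\rangle=0$, then $\tau_k\to0$.*

*Proof.* By copositivity, $\langle q,x_k\rangle+\tau_k\langle e,x_k\rangle\le\langle x_k,y_k\rangle$. Dividing by $t_k$ gives

$$\langle e,\bar x\rangle\limsup_k\tau_k\le-\langle q,\bar x\rangle .$$

Since $\langle e,\bar x\rangle>0$, the sequence $\tau_k$ is bounded, $\langle q,\bar x\rangle\le0$, and the last assertion holds. Hence $y_k/t_k\to M\bar x\ge0$, and $\langle\bar x,M\bar x\rangle=\lim\langle x_k,y_k\rangle/t_k^2=0$. □

For a unit vector $\bar x\ge0$, let $\beta_q(\bar x)\in[-\infty,\infty]$ be the lower limit of $\langle u,Mu+q\rangle$ as $u\ge0$, $\|u\|\to\infty$ and $u/\|u\|\to\bar x$. Clearly $\beta_q(\bar x)\ge\inf_{u\ge0}\langle u,Mu+q\rangle$. In particular, $\beta_q(\bar x)\ge0$ when $q\ge0$.

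A linear transformation $N$ is *psd-plus* (see [5]) if $\langle x,Nx\rangle\ge0$ for all $x\in V$, with equality only when $Nx=0$. Every self-adjoint positive semidefinite transformation is psd-plus.

**Proposition 4**

(a) *If $N$ is psd-plus, then $M+N$ is copositive, and every solution $x$ of LCP$(M+N,0)$ satisfies $x\in S$ and $Nx=N^Tx=0$.*

(b) *Let $0\ne\bar x\in S$ and $\langle\ell,\bar x\rangle=1$. Let $\Pi$ be self-adjoint and positive semidefinite with kernel $\mathbb R\bar x$. Define*

$$M_\lambda x:=\langle\ell,x\rangle a+\langle b,x\rangle\ell+\lambda\Pi x. \tag{6}$$

*Then $M_\lambda-M$ is psd-plus for all large $\lambda$.*

*Proof.* (a) Copositivity is clear. For a solution $x$, the nonnegative numbers $\langle x,Mx\rangle$ and $\langle x,Nx\rangle$ have sum zero. So $Nx=0$ and $x\in S$. Since $N+N^T$ is positive semidefinite, we also have $(N+N^T)x=0$.

(b) Both $M_\lambda-M$ and its transpose annihilate $\bar x$. On $\bar x^\perp$, the quadratic form of $M_\lambda-M$ is positive definite for large $\lambda$. □

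### 2.2 Degree theory

We need three properties of the Brouwer degree ([5], Section 2.1).

- A continuous map with nonzero degree at $0$ over a bounded open set $\Omega$ has a zero in $\Omega$.
- The degree is constant along a homotopy that has no zeros on $\partial\Omega$.
- If the map has exactly one zero in $\overline\Omega$, lying in $\Omega$, and has a nonsingular derivative there, then the degree is the sign of the determinant of that derivative.

## 3 The main existence result

**Theorem 2** *Let $M$ be copositive on $V_+$, $q\in V$ and $w\ge0$. Suppose that each critical direction $x$ of $(M,q)$ satisfies at least one of the following conditions:*

(a) *$\beta_q(x)>-\infty$ and $\langle w,e-[Mx]\rangle<\rho_w(x)+\beta_q(x)$.*

(b) *$M(V_+)\subseteq V_+$, $\beta_q(x)>-\infty$ and $\langle w,[x]\rangle<\rho_w(x)+\beta_q(x)$.*

(c) *$[x]$ and $[Mx]$ are central, $\langle q,x\rangle=0$ and $\langle w,[x]\rangle<\rho_w(x)$.*

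*Then wLCP$(M,w,q)$ has a nonempty compact solution set. When $w>0$, so does IPS$(M,w,q)$.*

*Proof.* We first show that the solutions of wLCP$(M,w,q+\tau e)$, $\tau\ge0$, have uniformly bounded $x$-components. Suppose not. Every solution has $\langle x,y\rangle=\langle w,e\rangle$, so there is a sequence satisfying (5) with

$$x_k\circ y_k=w .$$

Its limiting direction $\bar x$ is critical. By Proposition 3, $\bar x\in S$ and $y_k/t_k\to a$. Write $\rho=\rho_w(\bar x)$ and $\beta=\beta_q(\bar x)$, and fix $R>0$. By (3),

$$x_k\ge z_k/t_k,\qquad\text{where } z_k:=Z_R(y_k/t_k,w)\to Z_R(a,w). \tag{7}$$

We show that $\bar x$ can satisfy none of (a), (b), (c).

*Suppose (a) holds.* Let $u_k:=x_k-z_k/t_k$. Then $u_k\ge0$ and $u_k/t_k\to\bar x$. Since $z_k$ is bounded,

$$\langle u_k,Mu_k+q\rangle=\langle x_k,Mx_k+q\rangle-\langle(M+M^T)x_k/t_k,\ z_k\rangle+o(1).$$

The first term on the right equals $\langle w,e\rangle-\tau_k\langle e,x_k\rangle$, which is at most $\langle w,e\rangle$. Therefore

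$$\beta\le\langle w,e\rangle-\langle g,Z_R(a,w)\rangle .$$

Letting $R\to\infty$ and using (4), we get $\rho+\beta\le\langle w,e-[a]\rangle$, contrary to (a).

*Suppose (b) holds.* Take spectral decompositions $x_k=\sum_i\lambda_i^ke_i^k$. After passing to a subsequence, each $e_i^k$ and each $\lambda_i^k/t_k$ converges. Let $K$ be the set of indices with $\lim_k\lambda_i^k/t_k>0$, and put

$$c_k:=\sum_{i\in K}e_i^k,\qquad u_k:=c_k\circ x_k,\qquad v_k:=x_k-u_k,\qquad w_k:=v_k\circ y_k .$$

Then $u_k,v_k\ge0$, $c_k\to c$ and $u_k/t_k\to\bar x$. Proposition 1(iv) gives $\|w_k\|=\|L_{v_k}y_k\|\le\|L_{x_k}y_k\|=\|w\|$, so we may assume $w_k\to\bar w$.

For $p\in V(c_k,0)$ we have $\langle w-w_k,p\rangle=\langle y_k,u_k\circ p\rangle=0$. The projection onto $V(c_k,0)$ converges to the projection onto $V(c,0)$, so $w-\bar w$ is orthogonal to $V(c,0)$. This subalgebra contains $a$ and $b$, and hence $\exp(-sL_a)b$. Consequently

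$$\langle b,Z_R(a,\bar w)\rangle=\langle b,Z_R(a,w)\rangle. \tag{8}$$

Since $M(V_+)\subseteq V_+$ and $V_+$ is self-dual, $M^Tu_k\ge0$. Applying (3) to $v_k$, we obtain

$$\begin{aligned}\langle w,c_k\rangle=\langle u_k,y_k\rangle&\ge\langle u_k,Mu_k+q\rangle+\langle M^Tu_k,v_k\rangle\\&\ge\langle u_k,Mu_k+q\rangle+\langle M^Tu_k/t_k,\ Z_R(y_k/t_k,w_k)\rangle .\end{aligned}$$

Let $k\to\infty$, use (8), and then let $R\to\infty$. The result is $\langle w,c\rangle\ge\beta+\rho$, contrary to (b).

*Suppose (c) holds.* The maps $L_{x_k/t_k}$ preserve the ideal $V(c,1)$ and converge to $L_{\bar x}$, which is invertible there. So for large $k$ there is $A_k\in V(c,1)$ with $A_k\circ x_k=t_k\bar x$, and $A_k\to c$. Likewise there is $B_k\in V([a],1)$ with $B_k\circ y_k=t_ka$, and $B_k\to[a]$. Using $\langle q,\bar x\rangle=0$, $g\geq0$ and (7), we find

$$\langle A_k+B_k,w\rangle=t_k\big(\langle\bar x,y_k\rangle+\langle a,x_k\rangle\big)=t_k\big(\langle g,x_k\rangle+\tau_k\langle e,\bar x\rangle\big)\ge\langle g,z_k\rangle. \tag{9}$$

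Let $k\to\infty$ and then $R\to\infty$. By (4), $\langle w,c\rangle\ge\rho$, contrary to (c). This proves the uniform bound.

Now choose $\tau_0\ge0$ with $d:=q+\tau_0e>0$, and consider

$$F(x,y;w',q'):=\begin{bmatrix}x+y-\sqrt{x^2+y^2+2w'}\\ y-Mx-q'\end{bmatrix}.$$

Move $(w',q')$ linearly from $(w,q)$ to $(w,d)$, and then linearly to $(0,d)$. By Proposition 1(i), the zeros of $F$ are the solutions of wLCP$(M,w',q')$. They are uniformly bounded on the first segment by the bound just proved. They are uniformly bounded on the second because copositivity gives $\langle d,x\rangle\le\langle w',e\rangle\le\langle w,e\rangle$.

The same inequality shows that $F(\cdot,\cdot;0,d)$ vanishes only at $(x,y)=(0,d)$. The square root is differentiable at $d^2$, with derivative $(2L_d)^{-1}$. So the derivative of $F(\cdot,\cdot;0,d)$ at its zero is

$$\begin{bmatrix}I&0\\-M&I\end{bmatrix},$$

which has determinant $1$. Thus $F(\cdot,\cdot;w,q)$ has degree $1$ over a large ball. Its zero set is therefore nonempty, and it is closed and bounded. The assertion for $w>0$ follows from Proposition 1(i). □

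**Remarks.** (1) If $q\in\operatorname{int}S^*$, then there are no critical directions, by Proposition 3. So Theorem 2 contains Theorem 1. If $q\in S^*$, every critical direction lies in $S_q$, and it suffices to test the unit vectors of $S_q$.

(2) The theorem can also apply to open sets of $q$ outside $S^*$. On $\mathbb R^2$, let $Mx=(x_2,x_2)$ and $q_2<q_1<0$. Then $S$ is the ray through $(1,0)$, so $q\notin S^*$. If $x\geq0$ and $y=Mx+q+\tau e\ge0$, then $y_1\ge q_1-q_2$, and hence $\langle x,y\rangle\ge(q_1-q_2)x_1$. Thus no direction is critical.

(3) Suppose every critical direction satisfies (c). Then the solution sets of wLCP$(M,\mu w,q)$, $0<\mu\le1$, are nonempty and uniformly bounded. Indeed, (c) is unchanged by scaling $w$. If $x_k\circ y_k=\mu_kw$, both ends of (9) acquire the factor $\mu_k$, which cancels. As $\mu\downarrow0$, these solutions therefore accumulate at solutions of LCP$(M,q)$.

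The first corollary lists cases in which neither $\beta_q$ nor the critical directions need to be computed.

**Corollary 1** *Let $M$ be copositive on $V_+$ and $w\ge0$. The conclusions of Theorem 2 hold in each of the following cases:*

(i) *$M$ is self-adjoint, $q\ge0$, and $\langle w,e\rangle<2\langle w,[Mx]\rangle$ on $S_q$.*

(ii) *$M(V_+)\subseteq V_+$, $q\ge0$, and (2) holds on $S_q$.*

(iii) *$w>0$, $\langle u,Mu+q\rangle$ is bounded below on $V_+$, and $\langle M^Tx,e-[Mx]\rangle>0$ on $S_q$.*

(iv) *$V=\mathbb R^n$, $q\in S^*$, and (2) holds on $S_q$.*

*Proof.* In each case $q\in S^*$. In (iii) this follows by taking $u=tx$ with $x\in S$ and $t\to\infty$. So every critical direction lies in $S_q$. By Proposition 2, cases (i) and (iii) imply condition (a) of Theorem 2. Case (ii) implies (b), and case (iv) implies (c). □

For self-adjoint $M$, $w=e$ and the trace inner product, the inequality in (ii) reads $\operatorname{rank}x<\operatorname{rank}Mx$ on $S_q$. This is a strict form of the rank inequality used by Gurvits [10].

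The existence theorem of Kojima et al. [12] for $\mathbf P_0$-matrices assumes bounded sublevel sets. Example 1 of [8] shows that this assumption cannot replace interiority in Theorem 1. On $\mathbb R^n$ it can, provided $q\in S^*$.

**Corollary 2** *Let $M$ be copositive on $\mathbb R^n_+$ and $q\in S^*$. Suppose that*

$$\{(x,y):x\ge0,\ y=Mx+q\ge0,\ \langle x,y\rangle\le\gamma\}$$

*is bounded for every $\gamma\ge0$. Then wLCP$(M,w,q)$ has a nonempty compact solution set for every $w\ge0$.*

*Proof.* Suppose (5) holds, and let $I$ and $J$ be the supports of $\bar x$ and $a$. By Proposition 3, $\tau_k\to0$. Since $\langle x_k,y_k\rangle$ is bounded, $(x_k)_J\to0$ and $(y_k)_I\to0$.

The image of $\mathbb R^n_+\times\mathbb R^n_+$ under $(x,y)\mapsto(x_J,y_I,y-Mx)$ is polyhedral, hence closed. So there are $x^0,y^0\ge0$ with $x^0_J=0$, $y^0_I=0$ and $y^0=Mx^0+q$. The ray $(x^0+t\bar x,\ y^0+ta)$, $t\ge0$, then lies in a single sublevel set, a contradiction. Hence no direction is critical, and Theorem 2 applies. □

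## 4 The converse results

We say that $(M,w,q)$ is *robustly solvable* if wLCP$(M+N,w,q+p)$ has a nonempty compact solution set for every psd-plus $N$ and every $p\ge0$. By Proposition 4(a), the hypothesis of Theorem 1 is preserved by these additions, so Theorem 1 already yields robust solvability. On $\mathbb R^n$ we can characterize this property.

**Theorem 3** *Let $M$ be copositive on $\mathbb R^n_+$, $q\in\mathbb R^n$ and $w\ge0$. Then $(M,w,q)$ is robustly solvable if and only if*

$$q\in S^*\quad\text{and}\quad\sum_{x_i>0}w_i<\rho_w(x)\ \text{ for all }x\in S_q. \tag{10}$$

*If $w>0$ and (10) fails, then some perturbed problem has no solution at all.*

*Proof.* By Proposition 4(a), condition (10) passes from $(M,q)$ to $(M+N,q+p)$. Sufficiency therefore follows from Corollary 1(iv).

Suppose (10) fails at a nonzero $\bar x\in S$. Let $I$ and $J$ be the supports of $\bar x$ and $a$, and put

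$$W:=\sum_{i\in I}w_i,\qquad\kappa:=\langle q,\bar x\rangle,\qquad\rho:=\rho_w(\bar x).$$

Then $a_I=b_I=0$. Either $\kappa<0$, or $\kappa=0$ and $\rho\le W$. We use (6) with the following choices.

- If $W>0$, let $\ell_i=w_i/(W\bar x_i)$ on $I$ and $\ell_i=0$ elsewhere. If $W=0$, let $\ell=\bar x/\|\bar x\|^2$.
- Let $\Pi$ be block diagonal. Its $I$-block is the orthogonal projection onto $\bar x_I^\perp$. Off $I$ it is diagonal, with entries $\pi_j=a_j^2/w_j$ if $a_jw_j>0$ and $\pi_j=1$ otherwise.
- Choose $\theta\ge0$ with $\theta a_j\ge q_j$ on $J$. Define $q'\ge q$ by $q'_I=q_I$, $q'_J=\theta a_J$, and $q'_j=\max\{q_j,0\}$ for the remaining indices.

Take $\lambda>0$ so large that $M_\lambda-M$ is psd-plus. Suppose $(x,y)$ solves wLCP$(M_\lambda,w,q')$, and put $\alpha:=\langle\ell,x\rangle\ge0$. Then

$$\langle\bar x,y\rangle=\langle b,x\rangle+\kappa,\qquad x_j\,(\alpha a_j+\lambda\pi_jx_j+q'_j)=w_j\quad(j\notin I). \tag{11}$$

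In particular, $x_j^2\le w_j/(\lambda\pi_j)$ for $j\notin I$. If $\kappa<0$, this gives $\langle\bar x,y\rangle<0$ once $\lambda$ exceeds a bound independent of $x$. For such $\lambda$ there is no solution.

Now let $\kappa=0$ and $\rho\le W$. For $j\notin I\cup J$, finiteness of $\rho$ gives $b_j=0$ or $w_j=0$, and so $b_jx_j=0$. For $j\in J$, the unique nonnegative solution of the equation in (11) is

$$x_j=\xi w_j/a_j,\qquad\text{where }\xi>0\text{ and }\xi(\alpha+\theta+\lambda\xi)=1. \tag{12}$$

Hence $\langle\bar x,y\rangle=\langle b,x\rangle=\xi\rho$, and $\alpha\xi<1$.

If $W>0$, the Cauchy–Schwarz inequality gives

$$W=\Big(\sum_{i\in I}\sqrt{\ell_ix_i\,\bar x_iy_i}\Big)^2\le\alpha\langle\bar x,y\rangle=\alpha\xi\rho\le\alpha\xi W<W .$$

So again there is no solution. Since $w>0$ implies $W>0$, the last assertion of the theorem follows.

If $W=0$, then $0\le\langle\bar x,y\rangle=\xi\rho\le0$, so $\rho=0$ and $y_I=0$. For $t\ge0$, replace $x_I$ by $x_I+t\bar x_I$, and recompute $x_J$ from (12) with $\alpha+t$ in place of $\alpha$. The equations off $I$ remain valid. The quantities $\langle b,x\rangle=0$ and $(\Pi x)_I$ are unchanged, so $y_I$ remains $0$. Thus the solution set is unbounded whenever it is nonempty. □

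For $w=0$, condition (10) says that $q\in S^*$ and $S_q=\emptyset$, which is the hypothesis of Theorem 1. The next result shows that the threshold $\rho_w$ also governs general algebras.

**Theorem 4** *Let $V$ be any Euclidean Jordan algebra, $M$ copositive on $V_+$, $q\ge0$ and $w>0$.*

(i) *If $(M,w,q)$ is robustly solvable, then $\langle w,[x]\rangle\le\rho_w(x)$ on $S_q$.*

(ii) *If $x+Mx>0$ and $\langle w,[x]\rangle<\rho_w(x)$ on $S_q$, then $(M,w,q)$ is robustly solvable.*

*Proof.* In (ii) we have $e-[Mx]=[x]$ on $S_q$. By Propositions 3 and 4(a), Theorem 2(a) applies to every pair $(M+N,q+p)$.

For (i), suppose that $\rho:=\rho_w(\bar x)<\langle w,c\rangle$ for some unit vector $\bar x\in S_q$. (Both sides are invariant under positive scaling of $\bar x$.) By Proposition 2(c), $b=a\circ A$ and $\rho=\langle A,w\rangle$ with $A\in V([a],1)$. In (6), take $\ell=\bar x$, let $\Pi$ be the orthogonal projection onto $\bar x^\perp$, and fix $\lambda>0$ with $M_\lambda-M$ psd-plus.

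For $\theta=1,2,\dots$, let $(x,y)$ solve wLCP$(M_\lambda,w,q+\theta a)$; we suppress the index $\theta$. Write $x=\alpha\bar x+h$ with $\alpha=\langle\bar x,x\rangle\ge0$, and put $T:=\alpha+\theta$. Then

$$y=Ta+m,\qquad m:=\langle b,h\rangle\bar x+\lambda h+q,\qquad\langle\bar x,y\rangle=\langle b,x\rangle .$$

All terms on the right of

$$\langle w,e\rangle=\alpha\langle g,x\rangle+\theta\langle a,x\rangle+\lambda\|h\|^2+\langle q,x\rangle$$

are nonnegative, so $h$ and $m$ are bounded. Along a subsequence, $h\to\bar h$, $m\to\bar m$ and $\alpha/T\to\gamma\in[0,1]$.

Expand $x\circ y=w$ using $\bar x\circ a=\bar x\circ q=0$. Then apply $L_a$, which commutes with $L_{\bar x}$ and annihilates $\bar x^2$. This gives

$$(TL_a+\alpha\lambda L_{\bar x})(a\circ h)=a\circ(w-h\circ m).$$

The right side is bounded, $L_{\bar x}$ is positive semidefinite, and $L_a$ is positive definite on its range. Taking the inner product with $a\circ h$ and using $T\to\infty$, we get $a\circ\bar h=0$.

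Thus $\bar x,\bar h\in V([a],0)$, and so $A\circ x=A\circ h\to0$. It follows that

$$\rho=\langle A\circ x,y\rangle=T\langle b,x\rangle+\langle A\circ x,m\rangle=T\langle\bar x,y\rangle+o(1). \tag{13}$$

Let $Q:=\lim_{s\to\infty}\exp(-sL_a)$ be the orthogonal projection onto $V([a],0)$. It maps $V_+$ into $V_+$ and commutes with $L_c$. We have $Qm=Qy\ge0$, and $\langle\bar x,Qm\rangle=\langle\bar x,y\rangle\to0$ by (13). Proposition 1(ii) now gives $c\circ Q\bar m=0$. Hence $\langle\bar h,c\circ\bar m\rangle=\langle\bar h,c\circ Q\bar m\rangle=0$. Finally, since $c\circ a=0$,

$$\langle w,c\rangle=\langle c\circ x,y\rangle=\alpha\langle\bar x,y\rangle+\langle h,c\circ m\rangle\ \longrightarrow\ \gamma\rho .$$

This is impossible, because $\gamma\rho\le\max\{\rho,0\}<\langle w,c\rangle$. □

Theorems 3 and 4 concern robust solvability. An individual problem can be solvable although (10) fails, as Remark 2 shows. In the first example, however, (10) is exact even without perturbations.

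**Example 1.** On $\mathbb R^2$, let

$$M=\begin{bmatrix}0&\kappa\\1&1\end{bmatrix},\qquad\kappa>0,\qquad q=0,\qquad w>0 .$$

Here $S$ is the ray through $(1,0)$, so neither Theorem 1 nor Corollary 2 applies. Condition (10) reads $w_1<\kappa w_2$. System (1) reduces to $\kappa x_1x_2=w_1$ and $x_2^2=w_2-w_1/\kappa$, and it is solvable precisely when $w_1<\kappa w_2$.

In the remaining examples, $\mathcal S^2$ is the algebra of real symmetric $2\times2$ matrices with the trace inner product. The second example shows that $e-[Mx]$ cannot be replaced by $[x]$ in Theorem 2(a). It also shows that neither cone preservation in (b) nor centrality in (c) can be dropped.

**Example 2.** Let $V=\mathcal S^2\times\mathbb R\times\mathbb R$. For $x=(X,\eta,\xi)$, put $\delta:=X_{12}-\eta$ and

$$Mx:=\left(\begin{bmatrix}\xi&\delta/2\\\delta/2&X_{22}\end{bmatrix},\ -\delta,\ X_{11}+\xi\right).$$

This map is self-adjoint, and $\langle x,Mx\rangle=X_{22}^2+\delta^2+2\xi X_{11}+\xi^2$. So $M$ is copositive, $S$ is the ray through $\bar x=(E_{11},0,0)$, and $M\bar x=(0,0,1)$. Take $q=0$ and $w=(I,1,\frac54)$. Then $\beta_q(\bar x)=0$ and $\langle w,[\bar x]\rangle=1<\frac54=\rho_w(\bar x)$.

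Suppose (1) has a solution. The matrix component of $Mx$ must equal $X^{-1}$. With $\Delta:=\det X>0$, we get

$$\xi=X_{22}/\Delta,\qquad X_{22}=X_{11}/\Delta,\qquad 2X_{12}/\Delta=-\delta=1/\eta .$$

Thus $X_{12}=\eta-1/\eta$ and $\Delta=2(\eta^2-1)$, so $\eta>1$. Also

$$\xi X_{11}=X_{22}^2=1+\frac{X_{12}^2}{\Delta}=\frac32-\frac1{2\eta^2}.$$

The last component of $x\circ y=w$ becomes

$$\frac54=\Big(\frac32-\frac1{2\eta^2}\Big)\Big(1+\frac1{4(\eta^2-1)^2}\Big).$$

Both factors exceed $1$. The first is at least $\frac54$ when $\eta^2\ge2$, and the second is at least $\frac54$ when $\eta^2\le2$. Hence there is no solution.

The last example shows that $\beta_q$ cannot be omitted from (a) or (b), even when $q\in S^*$.

**Example 3.** Let $V=\mathcal S^2\times\mathbb R$, and take

$$M(X,\xi):=(\operatorname{diag}(\xi,X_{22}),\ X_{11}+\xi),\qquad q:=\left(\begin{bmatrix}0&-2\\-2&0\end{bmatrix},\ 0\right),\qquad w:=(I,3).$$

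Then $M$ is self-adjoint and preserves $V_+$. The set $S$ is the ray through $\bar x=(E_{11},0)$, and $q\in S^*$. Moreover,

$$\langle w,[\bar x]\rangle<\langle w,e-[M\bar x]\rangle=2<3=\rho_w(\bar x).$$

A solution of (1) would have

$$X^{-1}=\begin{bmatrix}\xi&-2\\-2&X_{22}\end{bmatrix}.$$

This gives $\xi X_{22}>4$ and, as in Example 2, $\xi X_{11}=X_{22}^2$. Then $3=\xi(X_{11}+\xi)=X_{22}^2+\xi^2>8$, which is impossible.
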